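# Shannon Capacity of Multi-Session P2P Streaming on Full Mesh and Complete Bipartite Overlays

Claude

*Autonomous unpublished manuscript*

***Abstract*—The streaming capacity of a peer-to-peer (P2P) network is usually defined by packing multicast trees. This leaves open whether peers could do better by coding across sessions. Even on a full mesh, the answer has been known only for special demands, such as identical or disjoint receiver sets.**

**We treat any number of independent single-source sessions with arbitrary receiver sets. Links are noiseless, the only constraints are the uplink and downlink capacities of the nodes, and degrees are unbounded. We prove that trees of depth two achieve the Shannon capacity region of a full mesh, and that trees of depth three achieve that of a complete bipartite overlay. Both regions are given by linear programs of polynomial size. Outside them, the success probability of any code decays exponentially. We also prove that, among connected patterns specifying which classes of peers can communicate, only these two make routing optimal for all populations, capacities, and sessions. Every other pattern admits a nine-node network with uplink constraints alone in which coding strictly wins. It also admits networks with downlink constraints in which coding gains a factor approaching two.**

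## I. Introduction

Suppose that several streams originate at nodes of a network, and each must reach its own set of receivers. A node may send its neighbors any function of what it knows, as long as its total upload and download stay within given limits. Which vectors of streaming rates can be sustained? This is the Shannon-theoretic version of the P2P streaming capacity problem.

Sengupta, Liu, Chen, Chiang, Li, and Chou [15] studied the version in which packets are only copied and forwarded. They gave a taxonomy of sixteen tree packing formulations and a primal-dual framework for them, and they noted that their capacity is not the Shannon-theoretic one. The distinction matters when tree packing is used as a benchmark, since a system with network coding [1] might exceed it. Multi-party conferencing and multi-channel IPTV appear to offer many chances to do so. Their sessions overlap, so a peer often holds one stream as side information for another.

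In this paper we show that the two notions of capacity coincide on a full mesh without degree bounds, whatever the sessions and node capacities. This covers formulation 10 of [15] and its extension to downlink constraints. The same model describes any set of hosts joined by a non-blocking unicast switch. We then prove the corresponding result for complete bipartite overlays, in which, for example, clients communicate only with relays and relays only with clients. Finally, we show that no other connected pattern of connectivity among peer classes has this property. In particular, it fails once some peers are behind firewalls and cannot reach each other.

Several special cases of the full mesh result are known. For one session with uplink constraints, the Mutualcast trees of Li, Chou, and Zhang [11] are optimal, and coding gives no advantage [2]. The closest work is by Sengupta, Chen, Chou, and Li [14]. Under uplink constraints, they proved routing optimal if coding across sources is forbidden, or if the receiver sets are pairwise identical or disjoint. Shao and Li [16] added downlink constraints and proved routing optimal in particular scenarios. Karagöz, Yavuz, Ho, and Effros [9] treated multi-resolution streaming from one source. To our knowledge, arbitrary overlapping receiver sets have remained open, even with uplink constraints alone.

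Exact capacity regions for arbitrary demands are rare. With link capacities, linear codes can be insufficient [4], and solvability is undecidable [10]. Routing is optimal for unicast sessions under certain structural conditions [13], but it can lose to coding even in undirected networks [18].

Our proof uses the entropies of a code to decide how much of each session to send on each tree. It builds on three known ideas: dependence balance for interactive communication [7], [3], the chain-rule proof of Shearer-type inequalities [12], and change of measure for strong converses [17]. The new step is an allocation, guided by the dual prices, under which the trees cost no more than the code.

Section II defines the model. Sections III and IV treat full mesh and complete bipartite graphs, Section V treats the remaining patterns, and Section VI concludes. The proofs are in the appendices.

## II. Network Model and Capacity Regions

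The overlay is a connected undirected graph $G=(V,E)$ with $N\ge2$ nodes. Node $v$ has uplink capacity $C(v)\ge0$ and downlink capacity $D(v)\ge0$. An unconstrained downlink is modeled by $D(v)=\sum_uC(u)$. Session $k\in\{1,\dots,K\}$ has a source $s_k$ and a nonempty receiver set $R_k\subseteq V\setminus\{s_k\}$. We call $\Gamma_k=R_k\cup\{s_k\}$ its *group*. Any node outside the group may serve as a helper.

| Symbol | Meaning |
|---|---|
| $C(v),D(v)$ | Uplink and downlink capacity of $v$ |
| $p_v,q_v$ | Uplink and downlink price of $v$ |
| $s_k,R_k,\Gamma_k$ | Source, receivers, and group of session $k$ |
| $X_k,\ell_k$ | Message of session $k$ and its length |
| $Y_v$ | Final view of node $v$ |
| $x(A,B)$ | Number of bits sent from nodes in $A$ to nodes in $B$ |
| $\sigma(A)$ | Total length of the messages with source in $A$ |
| $Q_k$ | Smallest price of an allowed tree for session $k$ |

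Table I: Main notation.

A *code* of block length $n$ carries independent uniform messages $X_k\in\{0,1\}^{\ell_k}$. It has a fixed finite schedule of transmissions, each from one node to one neighbor. The *view* of a node consists of its own messages and all symbols it has received so far. Each transmitted symbol is an arbitrary function of the sender's view, and a symbol from alphabet $\mathcal M$ counts as $\log|\mathcal M|$ bits. Logarithms are to base two. We require
$$x(v,V)\le nC(v),\qquad x(V,v)\le nD(v)\qquad\forall v\in V.$$
The code *succeeds* if every receiver decodes all its messages from its final view. Randomization does not raise the success probability, since the best seed can be fixed.

A sequence of codes with $n\to\infty$ has *rate* $r=(r_1,\dots,r_K)\ge0$ if $\liminf\ell_k/n\ge r_k$ for all $k$. The *Shannon capacity region* $\mathcal C$ is the closure of the set of rates attainable with success probability tending to one. The *strong converse* holds if for every $r\notin\mathcal C$ there is $\theta>0$ such that any sequence of codes of rate $r$ succeeds with probability at most $2^{-\theta n}$ for all large $n$.

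For routing, let $T^k$ be a family of trees in $G$ that contain $R_k$ and are directed away from $s_k$. Let $m^+_{v,t}$ and $m^-_{v,t}$ be the out-degree and in-degree of $v$ in tree $t$. The families *support* $r$ if there are rates $y_t\ge0$ with
$$\sum_{t\in T^k}y_t=r_k,\qquad \sum_k\sum_{t\in T^k}m^+_{v,t}\,y_t\le C(v),\qquad \sum_k\sum_{t\in T^k}m^-_{v,t}\,y_t\le D(v)\tag{1}$$
for all $k$ and $v$. The *routing region* $\mathcal R$ is the set of vectors supported when all trees are allowed. Cutting messages into pieces of $\lfloor ny_t\rfloor$ bits shows that $\mathcal R\subseteq\mathcal C$.

Given prices $p,q\ge0$, an edge $u\to w$ costs $p_u+q_w$, and the price of a tree is the sum over its edges. Let $Q_k$ be the smallest price of a tree in $T^k$. By linear programming duality, $r$ is supported if and only if
$$\sum_kr_kQ_k\le\sum_v\big(p_vC(v)+q_vD(v)\big)\qquad\forall p,q\ge0.\tag{2}$$

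| Overlay | Result | Location |
|---|---|---|
| Full mesh | $\mathcal C=\mathcal R$, with $N$ trees per session | Sec. III |
| Complete bipartite | $\mathcal C=\mathcal R$, with at most $N^2/4$ trees per session | Sec. IV |
| Any other connected class pattern | $\mathcal C\ne\mathcal R$ for some network | Sec. V |

Table II: Summary of results.

## III. Full Mesh Graph

### A. Problem Formulation

For a session $k$ and any node $h$, the *hub tree* with hub $h$ has the edge $s_k\to h$, omitted if $h=s_k$, and an edge from $h$ to each node of $R_k\setminus\{h\}$. These are the trees of [11]. Per unit rate, the source uploads one unit and the hub uploads $|\Gamma_k\cup\{h\}|-2$ units. The two amounts add if the hub is the source. For these trees, (1) takes the following form.

**Full Mesh (Primal) Problem.** Find $y_{k,h}\ge0$ such that
$$\sum_{h\in V}y_{k,h}=r_k\qquad\forall k,\tag{3}$$
$$\sum_{k:\,s_k=v}r_k+\sum_k\big(|\Gamma_k\cup\{v\}|-2\big)\,y_{k,v}\le C(v)\qquad\forall v,\tag{4}$$
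$$\sum_{k:\,v\in R_k}r_k+\sum_{k:\,v\notin\Gamma_k}y_{k,v}\le D(v)\qquad\forall v.\tag{5}$$

The dual description is (2) with
$$Q_k=p_{s_k}+\sum_{v\in R_k}q_v+\min\Big\{(|R_k|-1)\min_{h\in\Gamma_k}p_h,\ \min_{h\notin\Gamma_k}\big(q_h+|R_k|\,p_h\big)\Big\}.$$

### B. Capacity Region

The following theorem is proved in Appendices A–C.

**Theorem 1.** *On a full mesh, for any sessions and node capacities, $\mathcal C=\mathcal R$ is the set of $r$ for which (3)–(5) is feasible. The strong converse holds.*

Thus one linear program with $KN$ variables decides whether a rate vector is achievable by any means. With unconstrained downlinks, the multi-session algorithm of [15] for this case approximates the Shannon capacity region itself.

To see what the proof must rule out, let three peers each send one symbol to the other two. A helper holding $X_1$ and $X_2$ can make four useful deliveries. A helper holding $X_1-X_2$ and $X_2-X_3$ seems able to make six. However, the peers must communicate to form the differences, and this makes two of the six deliveries redundant. The converse has to establish such a cancellation for every group structure and every code, including nonlinear and interactive ones.

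Figure 1 gives the construction for an error-free code. It sends through each hub as much of a session as that hub learned about it, beyond what the cheaper nodes and the earlier sessions reveal.

```
From a Code to Trees: Full Mesh
1. Number the nodes so that p_1 <= p_2 <= ... <= p_N.
2. Number the sessions in nondecreasing order of their first group member.
3. Route  I(X_k ; Y_h | X_1,...,X_{k-1}, Y_1,...,Y_{h-1})  bits
   of session k on the hub tree with hub h.
```
Fig. 1. The conversion used in the converse.

Under this routing, no node downloads more than it does in the code. Also, for every $j$, the $j$ most expensive nodes together upload no more than they do in the code. Hence the routing costs at most as much as the code, which gives (2).

## IV. Complete Bipartite Graph

### A. Problem Formulation

Now let $G$ be complete bipartite. For session $k$, choose a hub $h$ on the side of $s_k$ and a hub $h'$ on the other side, and put $W=\Gamma_k\cup\{h,h'\}$. The *two-hub tree* has the following edges:

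- $s_k\to h'$;
- $h'\to v$ for each $v\in W\setminus\{s_k\}$ on the side of $h$;
- $h\to v$ for each $v\in W\setminus\{h'\}$ on the side of $h'$.

Its depth is at most three. Per unit rate, the source uploads one unit. In addition, each hub uploads one unit fewer than the number of nodes of $W$ on the opposite side. The primal problem is (1) over these trees and has at most $KN^2/4$ variables.

### B. Capacity Region

The following theorem is proved in Appendices A, B, and D.

**Theorem 2.** *On a complete bipartite graph, for any sessions and node capacities, $\mathcal C=\mathcal R$ is the set of $r$ supported by two-hub trees. The strong converse holds.*

The new difficulty is that a helper on one side is fed by the hub on the other. The allocation of Figure 1 must therefore be made on both sides, and the right order of sessions for each side depends on the order used on the other. We obtain a compatible pair of randomized orders as a fixed point, in the spirit of Fleiner's matroid kernels [6].

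## V. Other Connectivity Patterns

### A. A Network in Which Coding Helps

The following network is a variant of the butterfly of [1]. It has sources $s_1,s_2$, a helper $h$, a node $c$, and sets $L_1,L_2$ of $\alpha$ and $\beta$ further nodes. Both sessions have receiver set $\{c\}\cup L_1\cup L_2$. The uplink capacities are
$$C(s_1)=\alpha+1,\qquad C(s_2)=\beta+1,\qquad C(c)=1,\qquad C(h)=\alpha+\beta,$$
and zero elsewhere. The code of Figure 2 achieves rate $(1,1)$. The overlay may be any graph that contains the edges used by this code and has no edge between $s_2$ and $L_1$.

```
1. s_1 sends X_1 to c and to every node of L_1.
2. s_2 sends X_2 to c and to every node of L_2.
3. c sends X_1 XOR X_2 to h.
4. h forwards X_1 XOR X_2 to every node of L_1 and L_2.
```
Fig. 2. A code that routing cannot match.

### B. Classification

Connectivity among peers is often determined by their types. A *pattern* is a finite connected graph with at least one edge, in which loops are allowed. Its vertices are called *classes*. An overlay *follows* the pattern if its nodes can be assigned to classes so that two distinct nodes are neighbors exactly when their classes are adjacent. A pattern is *complete* if every two classes, equal or not, are adjacent.

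For example, the firewall pattern has an open class, adjacent to both classes, and a guarded class, adjacent only to the open one. The following theorem is proved in Appendix E.

**Theorem 3.** *We have $\mathcal C=\mathcal R$ for all sessions, capacities, and connected overlays following a pattern if and only if the pattern is complete, or is loopless and complete bipartite. Every other pattern is followed by two-session networks with $(1,1)\in\mathcal C$ of both of the following kinds:*

1. *a network with nine nodes and unconstrained downlinks, in which $72r_1+70r_2\le141$ for all $r\in\mathcal R$;*
2. *for each integer $\alpha\ge1$, a network with downlink constraints in which $r_1+r_2\le1+3/\alpha$ for all $r\in\mathcal R$.*

The first example applies in particular to a nine-node full mesh with two edges removed. So tree packing is not in general the Shannon limit for formulation 14 of [15].

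## VI. Conclusion

On full mesh and complete bipartite overlays whose only constraints are node capacities, a polynomial number of shallow trees achieves the Shannon capacity region for arbitrary independent single-source sessions. Among connected class patterns, these are the only two with such a guarantee. Our classification concerns patterns, in which a class may contain any number of peers. It does not decide optimality of routing for each individual graph. The capacity region of the firewall pattern, and the effect of degree bounds on coding, remain open.

## Appendix

### A. Reduction to an entropy inequality

Write $X=(X_1,\dots,X_K)$, and write $X_J$ and $Y_A$ for subfamilies of messages and final views. Fix a code with success probability $P>0$, and put $\Delta=\log(1/P)$. In the next lemma, $X$ is uniform on the message tuples for which the code succeeds.

**Lemma 4.** *The following hold.*

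- (C1) $H(X_k)\le\ell_k$ *for all* $k$, *and* $H(X)=\sigma(V)-\Delta$.
- (C2) $H(Y_v\mid X)=0$ *for all* $v$, *and* $H(X_k\mid Y_v)=0$ *for* $v\in\Gamma_k$.
- (C3) $H(Y_A)\le\sigma(A)+x(V\setminus A,A)$ *for all* $A\subseteq V$.
- (C4) *If $A,B\subseteq V$ are disjoint and all neighbors of nodes of $A$ lie in $A\cup B$, then*
$$\sum_{v\in B}H(Y_v\mid Y_A)-H(X\mid Y_A)\le x(V\setminus A,B)-\sigma\big(V\setminus(A\cup B)\big)+\Delta.$$

*Proof:* Properties (C1) and (C2) follow from the choice of distribution. For (C3), the views in $A$ are functions of the messages originating in $A$ and the symbols entering $A$.

For (C4), we use $Y_v$ for the current view and track
$$\Phi=\sum_{v\in B}H(Y_v\mid Y_A)-H(X\mid Y_A)$$
along the schedule. Initially the sum is at most $\sigma(B)$, and $H(X\mid Y_A)\ge\sigma(V)-\Delta-\sigma(A)$. So initially $\Phi\le\Delta-\sigma(V\setminus(A\cup B))$.

Consider a symbol $M$ sent from $u$ to $w$, with all views taken just before it is sent.

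- If $w\notin A\cup B$, or if $u,w\in A$, then $\Phi$ is unchanged.
- If $w\in B$, then $\Phi$ increases by $H(M\mid Y_w,Y_A)$. This is at most the size of the symbol, and it is zero if $u\in A$.
- If $w\in A$ and $u\notin A$, then $u\in B$. Since $M$ is a function of $Y_u$ and of $X$, both $H(Y_u\mid Y_A)$ and $H(X\mid Y_A)$ decrease by exactly $H(M\mid Y_A)$. The other terms of the sum do not increase, so neither does $\Phi$.

The total increase is therefore at most $x(V\setminus A,B)$. ∎

We now retain only these linear constraints. A *solution* consists of nonnegative reals $\ell_k$, $x(u,w)$, and $\Delta$, with $x$ supported on pairs of neighbors, and a set function $H$ on the symbols $X_k,Y_v$. It must satisfy (C1)–(C4), and $H$ must be monotone, submodular, and zero on the empty set. Conditional entropy and mutual information are defined from $H$ by the usual formulas. The chain rule and the nonnegativity of these quantities remain valid, and Appendices B–D use no other property of entropy.

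**Lemma 5.** *Fix nonempty tree families $T^k$. Suppose that, for all prices, every solution with $\Delta=0$ satisfies*
$$\sum_k\ell_kQ_k\le\sum_v\big(p_v\,x(v,V)+q_v\,x(V,v)\big).\tag{6}$$
*Then $\mathcal C=\mathcal R$ is the region supported by these families, and the strong converse holds.*

*Proof:* Fix the prices. The solutions form a polyhedral cone, and (6) is a linear inequality valid on its intersection with $\{\Delta=0\}$. By Farkas' lemma there is $\gamma$ such that (6) holds on the whole cone after $\gamma\Delta$ is added to its right side. We may take $\gamma>0$, and $\gamma$ does not depend on the solution. By Lemma 4, every code with $P>0$ satisfies
$$\sum_k\ell_kQ_k\le n\sum_v\big(p_vC(v)+q_vD(v)\big)+\gamma\log(1/P).$$
If $r$ is not supported, choose prices that violate (2) by some $\eta>0$. Codes of rate $r$ then have $\gamma\log(1/P)\ge\eta n-o(n)$. Finally, the supported region is closed and is contained in $\mathcal R\subseteq\mathcal C$. ∎

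### B. Dividing sessions among hubs

In Appendices B–D we fix prices and a solution with $\Delta=0$. By (C1) and the chain rule, $H(X_k\mid X_J)=\ell_k$ whenever $k\notin J$. Put $\mathcal K_v=\{k:v\in\Gamma_k\}$.

Let $S$ be a set of nodes, numbered $1,\dots,m$ in nondecreasing order of $p$. Put $Z_j=(Y_1,\dots,Y_{j-1})$ for $1\le j\le m+1$. Let $f(k)$ be the first node of $\Gamma_k\cap S$, or $m+1$ if there is none. An order $\prec$ of the sessions is *admissible* if $f$ is nondecreasing along it. For a probability distribution $\pi$ on admissible orders, define
$$b_k(j)=\mathbb E_\pi\,H(X_k\mid X_{\prec k},Z_j),\qquad y_{k,v}=b_k(v)-b_k(v+1).$$

**Lemma 6.** *For every $\pi$ the following hold.*

(a) $\ell_k=b_k(1)\ge\dots\ge b_k(m+1)\ge0$, *and* $b_k(j)=0$ *for* $j>f(k)$.

(b) $\sum_{k\in J}b_k(j)\le H(X_J\mid Z_j)$ *for every $J$, with equality if $J$ contains all sessions.*

(c) *For $1\le j\le v\le m$,*
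$$H(Y_v\mid Z_j)\ge\sum_{k\in\mathcal K_v}b_k(j)+\sum_{k\notin\mathcal K_v}y_{k,v}.$$

(d) *For $v\in S$,*
$$\sum_{k:\,v\in R_k}\ell_k+\sum_{k\notin\mathcal K_v}y_{k,v}\le x(V,v).$$

*Proof:* By linearity it suffices to consider one admissible order. Part (a) holds because conditioning does not increase entropy and, by (C2), $Z_j$ determines $X_k$ when $j>f(k)$. For (b), expand $H(X_J\mid Z_j)$ by the chain rule, and then condition each term on all earlier sessions.

For (c), let $J=\{k:f(k)\le v\}$. This set contains $\mathcal K_v$ and is an initial segment of the order. Since $Y_v$ determines $X_{\mathcal K_v}$,
$$
\begin{aligned}
H(Y_v\mid Z_j)&=H(X_{\mathcal K_v}\mid Z_j)+H(Y_v\mid X_{\mathcal K_v},Z_j)\\
&\ge\sum_{k\in\mathcal K_v}b_k(j)+H(Y_v\mid X_J,Z_v)\\
&\ge\sum_{k\in\mathcal K_v}b_k(j)+\sum_{k\notin J}I(Y_v;X_k\mid X_{\prec k},Z_v).
\end{aligned}
$$
Each mutual information in the last sum equals $y_{k,v}$. Sessions in $J\setminus\mathcal K_v$ have $f(k)<v$, so $y_{k,v}=0$ for them by (a). This proves (c).

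For (d), take $j=1$ in (c) and use $H(Y_v)\le\sigma(v)+x(V,v)$ from (C3). ∎

We will prove (6) by routing $\ell_k$ units of each session on the allowed trees. Such a routing has price at least $\sum_k\ell_kQ_k$. If $U(B)$ is its total upload from a set $B$, then, with $p_0=0$,
$$\sum_{v\in S}p_v\,U(v)=\sum_{j=1}^m(p_j-p_{j-1})\,U(\{j,\dots,m\}).$$
The same identity holds for $x(\cdot,V)$. So (6) follows once we verify two conditions, for $S=V$ on a full mesh and for each side $S$ on a bipartite graph:

- **(D)** Each $v\in S$ downloads at most $x(V,v)$.
- **(U)** Each suffix $B=\{j,\dots,m\}$ has $U(B)\le x(B,V)$.

### C. Proof for full mesh graph

**Proof of Theorem 1:** Take $S=V$ and any one admissible order. By Lemma 6(a), $y_{k,h}\ge0$ and $\sum_hy_{k,h}=\ell_k$. Route $y_{k,h}$ units of session $k$ through hub $h$. Condition (D) is Lemma 6(d).

For (U), let $B=\{j,\dots,N\}$ and $A=V\setminus B$, so that $Y_A=Z_j$. By (C1) and (C2), $H(Y_A)=\sigma(V)-H(X\mid Z_j)$. Hence (C3) and (C4) give
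$$x(B,A)\ge\sigma(B)-H(X\mid Z_j),\qquad x(B,B)\ge\sum_{v\in B}H(Y_v\mid Z_j)-H(X\mid Z_j).$$
Add these inequalities and apply Lemma 6(b) and (c). Since $b_k(j)=0$ unless $\Gamma_k\subseteq B$, we obtain
$$x(B,V)\ge\sigma(B)+\sum_k(|\Gamma_k|-2)\,b_k(j)+\sum_{v\in B}\sum_{k\notin\mathcal K_v}y_{k,v}.$$
Substituting $b_k(j)=\sum_{v\in B}y_{k,v}$ turns the right side into
$$\sigma(B)+\sum_{v\in B}\sum_k\big(|\Gamma_k\cup\{v\}|-2\big)\,y_{k,v}=U(B).$$
This proves (6), and Lemma 5 completes the proof. ∎

### D. Proof for complete bipartite graph

Let $S$ be one side and $\bar S$ the other. We apply Appendix B to both, with distributions $\pi$ and $\bar\pi$, and mark the objects belonging to $\bar S$ with a bar. Each definition and statement below applies to both choices of $S$.

For $v\in\bar S$, let $F_v=\{k:\bar f(k)=v\}$ be the sessions whose first member on that side is $v$. For $J\subseteq F_v$ define
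$$g_v(J)=H(X_J\mid\bar Z_v),\qquad \mu_v(j)=\min_{J\subseteq F_v}\Big[g_v(J)+\sum_{k\in F_v\setminus J}b_k(j)\Big].$$

**Lemma 7.** *For every $\pi$, we have $b_k(m+1)=0$ for all $k$. Moreover, every suffix $B=\{j,\dots,m\}$ of $S$ satisfies*
$$x(B,V)\ge\sigma(B)+\sum_k|\Gamma_k\cap\bar S|\,b_k(j)-\sum_{v\in\bar S}\mu_v(j).\tag{7}$$

*Proof:* Apply (C4) to the pair $(S\setminus B,\bar S)$. There is no traffic within a side, so for $1\le j\le m+1$,
$$x(B,V)\ge\sigma(B)+\sum_{v\in\bar S}H(Y_v\mid Z_j)-H(X\mid Z_j).\tag{8}$$
First take $j=m+1$, so that $B$ is empty. By (C2) and Lemma 6(b),
$$0\ge\sum_k\big(|\Gamma_k\cap\bar S|-1\big)\,b_k(m+1).$$
If $\Gamma_k$ meets $S$, then $b_k(m+1)=0$ by Lemma 6(a). Otherwise $|\Gamma_k\cap\bar S|\ge2$. Thus all $b_k(m+1)$ vanish, and $H(X\mid Y_S)=0$. By symmetry, $H(X\mid Y_{\bar S})=0$.

Consequently $H(X\mid Z_j)=H(Y_{\bar S}\mid Z_j)$, and the chain rule rewrites (8) as
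$$x(B,V)\ge\sigma(B)+\sum_{v\in\bar S}I(Y_v;\bar Z_v\mid Z_j).$$
Fix $v\in\bar S$ and $J\subseteq F_v$, and put $J'=(\mathcal K_v\setminus F_v)\cup J$. The view $Y_v$ determines $X_{J'}$, and $\bar Z_v$ determines $X_{\mathcal K_v\setminus F_v}$. Therefore
$$I(Y_v;\bar Z_v\mid Z_j)\ge H(X_{J'}\mid Z_j)-H(X_{J'}\mid\bar Z_v,Z_j)\ge\sum_{k\in J'}b_k(j)-g_v(J).$$
For the best choice of $J$, the right side equals $\sum_{k\in\mathcal K_v}b_k(j)-\mu_v(j)$. Summing over $v$ gives (7). ∎

Put $\bar a_k=\bar b_k(\bar f(k))$, which is zero if $\Gamma_k$ misses $\bar S$. We say that $\bar\pi$ *answers* $\pi$ if
$$\sum_{k\in F_v}\min\{b_k(j),\bar a_k\}\ge\mu_v(j)\qquad\forall v\in\bar S,\ 1\le j\le m.\tag{9}$$

**Lemma 8.** *There are distributions $\pi$ and $\bar\pi$ that answer each other.*

*Proof:* We use the following results of Edmonds [5]. Let $g$ be monotone and submodular on a finite set $F$, with $g(\emptyset)=0$. Let $\mathcal P(g)$ be the set of vectors $z\ge0$ with $z(J)\le g(J)$ for all $J\subseteq F$, where $z(J)=\sum_{k\in J}z_k$.

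1. For $b\ge0$, every maximal vector $z$ of $\{z\in\mathcal P(g):z\le b\}$ has $z(F)=\min_J[g(J)+b(F\setminus J)]$.
2. Every maximal vector of $\mathcal P(g)$ is a convex combination of greedy vectors. The greedy vector of an order $\prec$ on $F$ has entries $g(\{k':k'\preceq k\})-g(\{k':k'\prec k\})$.

We first show that every $\pi$ has an answer. Fix $v\in\bar S$ and consider vectors indexed by $F_v$. Start with $z^{m+1}=0$. For $j=m,\dots,1$, increase $z^{j+1}$ to a maximal vector $z^j\in\mathcal P(g_v)$ subject to $z^j\le b(j)$. This is possible because $b(j+1)\le b(j)$. Then increase $z^1$ to a maximal vector $z$ of $\mathcal P(g_v)$. By the first result,
$$\sum_{k\in F_v}\min\{b_k(j),z_k\}\ge z^j(F_v)=\mu_v(j)\qquad\forall j.$$

An admissible order for $\bar S$ lists the blocks $F_v$ in order of $v$, followed by the sessions that miss $\bar S$. The order within each block is arbitrary. Since $\bar Z_v$ determines the messages of all earlier blocks, $(\bar a_k)_{k\in F_v}$ is the expected greedy vector of $g_v$ for the order within $F_v$. By the second result, we can randomize that order so that this expectation is $z$. Doing so independently for each $v$ gives an answer to $\pi$.

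The left side of (9) is concave in $\bar\pi$, and the right side does not depend on $\bar\pi$. Both sides are continuous in $(\pi,\bar\pi)$. Consider the correspondence
$$(\pi,\bar\pi)\mapsto\{\text{answers to }\bar\pi\}\times\{\text{answers to }\pi\}$$
on a product of two simplices. It has nonempty convex values and a closed graph. Kakutani's theorem [8] states that such a correspondence on a nonempty compact convex subset of Euclidean space has a fixed point. ∎

**Proof of Theorem 2:** Take $\pi,\bar\pi$ from Lemma 8, and identify the data of session $k$ with the interval $[0,\ell_k)$. For a point $\tau$ of this interval, choose as hub on $S$ the node $h$ with
$$b_k(h+1)\le\tau<b_k(h).$$
This node exists and is unique by Lemmas 6(a) and 7. Choose the hub on $\bar S$ in the same way from $\bar b$, and route $\tau$ on the resulting two-hub tree. Node $h\in S$ is then the hub for $y_{k,h}$ units of session $k$, so (D) follows from Lemma 6(d).

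For (U), let $B=\{j,\dots,m\}$. The hub on $S$ lies in $B$ exactly when $\tau<b_k(j)$. The hub on $\bar S$ never comes after $\bar f(k)$, so it belongs to $\Gamma_k$ exactly when $\tau<\bar a_k$. Apart from the single edge charged to the source, the hub on $S$ therefore has $|\Gamma_k\cap\bar S|-\mathbf 1\{\tau<\bar a_k\}$ children. Integrating over $\tau$ gives
$$U(B)=\sigma(B)+\sum_k\Big(|\Gamma_k\cap\bar S|\,b_k(j)-\min\{b_k(j),\bar a_k\}\Big).$$
By (9) and (7), this is at most $x(B,V)$. The same argument applies to the other side. This proves (6), and Lemma 5 completes the proof. ∎

### E. Proof of the classification

**Proof of Theorem 3:** A connected overlay following a complete pattern is a full mesh. One following a loopless complete bipartite pattern is complete bipartite. Theorems 1 and 2 cover these cases.

Suppose that the ends of every walk of length three in a pattern are adjacent. By induction, the ends of every odd walk are adjacent. If the pattern has a loop or an odd cycle, then any two classes, equal or not, are joined by an odd walk, and the pattern is complete. Otherwise it is bipartite, and any two classes on opposite sides are joined by an odd walk, so it is complete bipartite.

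Every other pattern therefore has a walk $\kappa_0\kappa_1\kappa_2\kappa_3$, possibly with repeated classes, such that $\kappa_0$ and $\kappa_3$ are not adjacent. In the network of Section V-A, place

- $L_1$ in class $\kappa_0$;
- $s_1$ and $h$ in class $\kappa_1$;
- $c$ and $L_2$ in class $\kappa_2$;
- $s_2$ in class $\kappa_3$.

All edges used in Figure 2 are present, so the overlay is connected and $(1,1)\in\mathcal C$. There is no edge between $s_2$ and $L_1$.

*Part 1.* Take $\alpha=2$ and $\beta=3$, which gives nine nodes and six receivers. Set $q=0$. Give $s_1$ uplink price $12$, give $s_2$ and $h$ price $10$, and give every receiver price $15$. The total price of the capacities is
$$12\cdot3+10\cdot4+15\cdot1+10\cdot5=141.$$

A session 1 tree without helpers has six edges, each of price at least $12$. A session 1 tree with a helper has at least seven edges, each of price at least $10$, and one of them leaves $s_1$. Hence $Q_1\ge72$.

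A session 2 tree without helpers has six edges. The two that enter $L_1$ must leave receivers, so the tree costs at least $2\cdot15+4\cdot10=70$. A session 2 tree with a helper has at least seven edges and also costs at least $70$. Hence $Q_2\ge70$, and (2) gives $72r_1+70r_2\le141$.

*Part 2.* Take $\beta=\alpha^2$, $D(s_1)=D(s_2)=0$, and $D(h)=1$, and leave the other downlinks unconstrained. The code of Figure 2 respects these limits. In a routing, no tree of positive rate contains the source of the other session. The remaining trees are of three types.

- Trees containing $h$ have total rate at most $D(h)=1$.
- A session 2 tree without $h$ has $\alpha$ edges entering $L_1$, all leaving receivers. The receivers have total uplink capacity $1$, so these trees have total rate at most $1/\alpha$.
- A session 1 tree without $h$ has $\alpha^2+\alpha+1$ edges, all leaving $s_1$ or receivers. These nodes have total uplink capacity $\alpha+2$, so these trees have total rate at most $(\alpha+2)/(\alpha^2+\alpha+1)\le2/\alpha$.

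Adding the three bounds gives $r_1+r_2\le1+3/\alpha$. ∎

## References

[1] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung. Network information flow. *IEEE Trans. Inf. Theory*, 2000.

[2] D. M. Chiu, R. W. Yeung, J. Huang, and B. Fan. Can network coding help in P2P networks? In *NetCod*, 2006.

[3] I. Csiszár and P. Narayan. Secrecy capacities for multiterminal channel models. *IEEE Trans. Inf. Theory*, 2008.

[4] R. Dougherty, C. Freiling, and K. Zeger. Insufficiency of linear coding in network information flow. *IEEE Trans. Inf. Theory*, 2005.

[5] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[6] T. Fleiner. A matroid generalization of the stable matching polytope. In *IPCO*, 2001.

[7] A. P. Hekstra and F. M. J. Willems. Dependence balance bounds for single-output two-way channels. *IEEE Trans. Inf. Theory*, 1989.

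[8] S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Math. J.*, 1941.

[9] B. Karagöz, S. Yavuz, T. Ho, and M. Effros. Multi-resolution video streaming in peer-to-peer networks. arXiv:1304.1858, 2013.

[10] C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Inf. Theory*, 2023.

[11] J. Li, P. A. Chou, and C. Zhang. Mutualcast: an efficient mechanism for one-to-many content distribution. In *ACM SIGCOMM Asia Workshop*, 2005.

[12] M. Madiman and P. Tetali. Information inequalities for joint distributions, with interpretations and applications. *IEEE Trans. Inf. Theory*, 2010.

[13] C. Meng, M. Chen, and A. Markopoulou. On routing-optimal network for multiple unicasts. arXiv:1401.8244, 2014.

[14] S. Sengupta, M. Chen, P. A. Chou, and J. Li. On optimality of routing for multi-source multicast communication scenarios with node uplink constraints. In *IEEE ISIT*, 2008.

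[15] S. Sengupta, S. Liu, M. Chen, M. Chiang, J. Li, and P. A. Chou. Peer-to-peer streaming capacity. *IEEE Trans. Inf. Theory*, 57(8), 2011.

[16] Z. Shao and S.-Y. R. Li. To code or not to code: rate optimality of network coding versus routing in peer-to-peer networks. *IEEE Trans. Commun.*, 2011.

[17] H. Tyagi and S. Watanabe. Strong converse using change of measure arguments. *IEEE Trans. Inf. Theory*, 2020.

[18] X. Zhang, B. Li, and Z. Li. Network coding can beat routing in undirected multiple-unicast networks. arXiv:2610.09367, 2026.
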